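# Copy Complexity of Quantum Classification with Arbitrarily Many Test States

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner holding labelled copies of unknown quantum states must classify $M$ test states almost as well as the Helstrom measurement. Banchi, Pereira, Jose and Simeone analysed two strategies for this task. The cost of the first grows with the dimension, and the cost of the second grows linearly with $M$. We remove both dependences at once, for states that may have full rank. If the Rényi-$1/2$ entropy of the average state is at most $\log_2B$, then $\Theta(B^2/\epsilon^3)$ labelled copies are necessary and sufficient for excess error $\epsilon$, for every $M$. With $N$ examples and $S$ copies per example on average, this gives excess error $O(\sqrt{B/N}+(B^2/NS)^{1/3})$ on any number of fresh test states. If only the difference of the class states is constrained, to rank $r$, then many tests cost more than one, but the cost saturates: one test needs $\Theta(r^2/\epsilon^2)$ copies, and an unrestricted number needs $\Theta(r^2/\epsilon^4)$.

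## 1. Introduction and Summary

This section describes the problem, states the results and compares them with earlier work.

### 1.1 Scope

Banchi, Pereira, Jose and Simeone [1] split the excess error of a quantum classifier into a generalization error, caused by having finitely many examples, and a *knowledge gap*, caused by having finitely many copies of them. For a gap $\epsilon$ on $M$ test states of dimension $d$, with one copy of each, they give the training copy complexities [1, Sec. 4.7]

$$
\text{inductive: } O(d^2/\epsilon^2),\qquad \text{transductive: } O\big(M\epsilon^{-3}\log(1/\epsilon)\big). \tag{1}
$$

These bounds suggest that a learner must pay either for the dimension or for every new test state. We show that a learner that processes the test states together pays for neither.

### 1.2 Learning Setting

A *source* generates a label $y=\pm1$ and a state $\rho(x)$ on $\mathbb C^d$. The input $x$ is hidden from the learner. Set

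$$
\rho=\mathbb E[\rho(x)],\qquad \Delta=\mathbb E[y\rho(x)],\qquad K=\rho^{-1/2}\Delta\rho^{-1/2},
$$

with inverses taken on the support. Since $-\rho\le\Delta\le\rho$, we have $\|K\|\le1$ and $\Delta=\rho^{1/2}K\rho^{1/2}$. The eigenvalues of $\rho$ are $p_1\ge p_2\ge\cdots$. The Helstrom error is $L_*=(1-\|\Delta\|_1)/2$.

The learner receives $S$ labelled states and $M$ unlabelled test states, all drawn independently. It may measure them jointly, and it outputs $\hat y_1,\dots,\hat y_M$. Its gap is

$$
E=\frac1M\sum_{t=1}^M\Pr[\hat y_t\ne y_t]-L_* .
$$

When the source is the empirical distribution of a data set, this is the knowledge gap of [1]. We study two classes of sources:

$$
\mathcal C_B=\big\{(\operatorname{Tr}\sqrt\rho)^2\le B\big\},\qquad \mathcal D_r=\{\operatorname{rank}\Delta\le r\}.
$$

Both allow $\rho$ to have full rank. The generalization bound of [1] is governed by

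$$
2^{I_{1/2}(X:Q)}=\Big(\operatorname{Tr}\sqrt{\mathbb E[\rho(x)^2]}\Big)^2\le(\operatorname{Tr}\sqrt\rho)^2,
$$

with equality when the states $\rho(x)$ are pure.

We write $E^*(\mathcal C;S,M)$ for the minimax gap over a class $\mathcal C$, with the supremum taken over $d$. The symbols $\lesssim$ and $\asymp$ hide universal constants. The norms $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|$ of a matrix are the trace, Frobenius and operator norms.

### 1.3 Overview of Results

**Theorem 1 (bounded entropy).** *For all $B\ge2$ and $S,M\ge1$,*

$$
E^*(\mathcal C_B;S,M)\asymp\min\big\{1,(B^2/S)^{1/3}\big\}.
$$

The next result uses the sampling model of [1, Sec. 5.2]. First $N$ examples are drawn. The learner then receives $NS$ labelled copies, each of an example chosen uniformly and independently.

**Theorem 2 (finitely many examples).** *There is a learner such that, for every source in $\mathcal C_B$ and any number of fresh test states from that source,*

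$$
\Pr[\hat y_t\ne y_t]-L_*\lesssim\sqrt{\frac{2^{I_{1/2}(X:Q)}}N}+\Big(\frac{B^2}{NS}\Big)^{1/3}\qquad\text{for every }t .
$$

**Theorem 3 (low-rank difference).** *For all $r\ge2$ and $S,M\ge1$,*

$$
\min\Bigg\{1,\sqrt{\frac{r\big(r+\sqrt{\min\{M,S\}}\big)}{S}}\Bigg\}\lesssim E^*(\mathcal D_r;S,M)\lesssim\min\Big\{1,\Big(\frac{r^2}S\Big)^{1/4}\Big\}.
$$

*The two sides agree for $M\ge S$, and the left side is attained for $M=1$.*

For small $\epsilon$, the resulting copy complexities compare as follows.

| Method | Assumption | Labelled copies |
|---|---|---|
| Tomography [1] | dimension $d$ | $O(d^2/\epsilon^2)$ |
| Phase estimation, as stated in [1] | see Section 1.4 | $O(M\epsilon^{-3}\log(1/\epsilon))$ |
| Dimension reduction [2,3], then tomography | $\operatorname{rank}\rho\le r$ | $O(r^2/\epsilon^2)$ |
| Theorem 1, every $M$ | $\mathcal C_B$ | $\Theta(B^2/\epsilon^3)$ |
| Theorem 3, $M=1$ | $\mathcal D_r$ | $\Theta(r^2/\epsilon^2)$ |
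| Theorem 3, unrestricted $M$ | $\mathcal D_r$ | $\Theta(r^2/\epsilon^4)$ |

### 1.4 Relation to Earlier Work

The transductive bound in (1) is stated in [1] without any spectral parameter. Theorem 1 shows that it cannot hold uniformly over all states, even for $M=1$. The reason is that phase estimation determines the sign of an eigenvalue only when its magnitude exceeds the resolution. Circuits for the sign function with rank-dependent guarantees are known [4], but they use new copies on every call.

The closest prior tool is the random dimension reduction of Lowe and Tan [2], a channel also studied by Yoshida, Soeda and Murao [3]. If all inputs lie exactly in one $r$-dimensional subspace, it maps them to $\mathbb C^r$ by a common random isometry. This gives the third row of the table, which we do not claim as new. Lowe and Tan leave robustness to approximately low rank as an open question. Truncating the spectrum does not suffice for our problem, since the resulting error bound is proportional to $S+M$. Our main technical result, Proposition 4 with Lemma 5, is a robust guarantee that does not deteriorate with $M$.

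Optimal learning machines for qubits were studied in [5,6], and separations between coherent and measure-first inference in [7]. Monràs, Sentís and Wittek [8] showed that learners that do not signal between test states reduce to measure-first learners as $M\to\infty$. Our learner is outside that class, because the whole batch determines the basis in which it works.

Several ingredients are borrowed. Highest-weight vectors underlie Keyl's measurement [9]. Our estimator is a heterodyne form of tomography by random purification [10,11]. Beam splitters appear in the de Finetti theorem of [12]. The lower bounds use Assouad's hypercube method, and their $\sqrt M$ term resembles the quadratic longevity of quantum reference frames [13].

### 1.5 Organization of the Paper

Section 2 presents the learner and deduces the upper bounds. Section 3 deduces the lower bounds, and Section 4 lists what remains open. Appendix A collects standard facts. Appendices B and C contain the derivations.

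## 2. Learning in a Shared Basis

In this section we define the learner, state a general bound on its error, and apply the bound to the two classes.

### 2.1 The Learner

Let $n=S+M$. Schur–Weyl duality gives

$$
(\mathbb C^d)^{\otimes n}=\bigoplus_\lambda\mathcal Q^d_\lambda\otimes\mathcal M_\lambda ,
$$

where $\mathcal Q_\lambda^d$ is the irreducible representation of $U(d)$ with Young diagram $\lambda$, and permutations act on $\mathcal M_\lambda$. The *reset channel* measures $\lambda$, discards the register $\mathcal Q^d_\lambda$, and prepares the highest-weight vector in its place. Its Kraus operators commute with permutations. Its output is unchanged if all inputs are rotated by a common unitary.

Fix integers $k,r\ge1$, and enlarge $d$ if necessary so that $d>k$. Let $P$ project onto the first $k$ basis vectors. Let $\mathcal Z$ be the set of Hermitian $Z=PZP$ with $\|Z\|\le1$ and rank at most $r$.

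1. Apply the reset channel to all $n$ quantum registers, ignoring the labels.
2. Assign each training register to block 1 or block 2 by a fair coin. Block 2 is used only in the analysis.
3. Measure $\{P,I-P\}$ on each register of block 1. For each label $y$, apply the Wishart measurement of Appendix A.2 to the registers with that label found in $P$. This gives $k\times k$ matrices $W_\pm$.
4. Choose $\hat Z\in\mathcal Z$ maximizing $\operatorname{Tr}[Z(W_+-W_-)]$. Measure every test register with $\{(I\pm\hat Z)/2\}$.

### 2.2 A General Bound

Fix a test position $t$. With the state of the other inputs fixed, the reset induces a channel $\Phi$ from input $t$ to output $t$. Define

$$
R_i=\Phi^\dagger(|i\rangle\langle i|),\qquad R_\perp=\Phi^\dagger(I-P).
$$

**Proposition 4.** *Let the training states and test state $t$ come from the source $(\rho,\Delta)$. The other test registers may be in any state independent of them. If $r\ge\min\{k,\operatorname{rank}\Delta\}$, then*

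$$
\Pr[\hat y_t\ne y_t]-L_*\lesssim(\beta+\gamma)\sqrt{\frac kS}+\gamma\sqrt{p_{k+1}}+\|R_\perp^{1/2}\Delta\|_1+\frac1{\sqrt S}, \tag{2}
$$

*where*

$$
\gamma=\|K\rho^{1/2}\|_1,\qquad \beta=\min\Big\{\sum_{i\le k}\sqrt{\operatorname{Tr}[R_i\rho]+2k/S},\ \sqrt{r(1+2k^2/S)}\Big\}.
$$

By Hölder's inequality, $\gamma\le\min\{\operatorname{Tr}\sqrt\rho,\sqrt{\operatorname{rank}\Delta}\}$. The remaining quantities are controlled by the rows of the measured diagram.

**Lemma 5.** *Suppose input $t$ is one of $m$ registers in the state $\sigma^{\otimes m}$, independent of the rest. Then*

$$
\operatorname{Tr}[R_i\sigma]\le\frac{\mathbb E\lambda_i}m,\qquad \|R_\perp^{1/2}\sigma^{1/2}\|^2\le\frac{\mathbb E\lambda_{k+1}}m .
$$

Both statements are proved in Appendix B.

### 2.3 Sources of Bounded Entropy

To treat Theorems 1 and 2 together, we allow the training source $(\rho,\Delta)$ to differ from the test source $(\rho',\Delta')$. Suppose both lie in $\mathcal C_{B'}$ with $B'\ge B$, and put

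$$
\zeta=\|\rho-\rho'\|_1+\|\Delta-\Delta'\|_1 .
$$

Run the learner with $k=r=\lceil(BS)^{1/3}\rceil$. We claim that

$$
\Pr[\hat y_t\ne y_t]-\frac{1-\|\Delta'\|_1}2\lesssim\frac{B'}B\Big(\frac{B^2}S\Big)^{1/3}+\zeta . \tag{3}
$$

The eigenvalues of $\rho$ satisfy $p_j\le B'/j^2$ and $\sum_{i\ge j}p_i\le\sqrt{p_jB'}\le B'/j$. The same holds for the eigenvalues $p_j'$ of $\rho'$.

The channel $\Phi$ does not depend on what enters position $t$. We may therefore apply Lemma 5 with $\sigma=\rho$ if $M\le S$, and with $\sigma=\rho'$ otherwise. In both cases $m\ge n/2$, and the input is a tensor power of $\rho$ times a tensor power of $\rho'$. By (A1) and (A3),

$$
q_j:=\frac{\mathbb E\lambda_j}m\lesssim p_{\lceil j/2\rceil}+p'_{\lceil j/2\rceil}+\sqrt{\frac{B'}{jS}} .
$$

Since $k^3\le8B'S$, it follows that

$$
\sum_{j\le k}\sqrt{q_j}\lesssim\sqrt{B'}+(B'k^3/S)^{1/4}\lesssim\sqrt{B'},\qquad q_{k+1}\lesssim B'/k^2 .
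$$

The $R_i$ form a POVM, so $\sum_i|\operatorname{Tr}[R_i(\rho-\sigma)]|\le\zeta$. Hence

$$
\beta\lesssim\sqrt{B'}+\sqrt{k\zeta}+k\sqrt{k/S},\qquad \|R_\perp^{1/2}\Delta\|_1\le\sqrt{q_{k+1}B'}+\zeta\lesssim B'/k+\zeta .
$$

The right side of (2) is thus $\lesssim\sqrt{B'k/S}+B'/k+k^2/S+\zeta$, which is bounded as in (3).

This estimate concerns a state at position $t$ drawn from the training source. Averaged over all other registers, the learner measures that position with a fixed POVM $\{(I\pm Z_{\rm eff})/2\}$. Its gap is $(\|\Delta\|_1-\operatorname{Tr}[Z_{\rm eff}\Delta])/2$. Replacing $\Delta$ by $\Delta'$ changes this by at most $\zeta$, which proves (3).

**Upper bound in Theorem 1.** Take $B'=B$ and $\zeta=0$. $\square$

**Proof of Theorem 2.** Condition on the examples. Apply (3) with $NS$ copies, with the empirical training source, and with $B'=\max\{B,(\operatorname{Tr}\sqrt\rho)^2\}$.

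The function $\rho\mapsto(\operatorname{Tr}\sqrt\rho)^2$ is concave, being homogeneous of degree one with a concave square root. Hence $\mathbb EB'\le2B$. As in [14], concavity of $\operatorname{Tr}\sqrt{\cdot}$ gives

$$
\mathbb E\|\Delta-\Delta'\|_1\le\operatorname{Tr}\sqrt{\mathbb E(\Delta-\Delta')^2}\le\operatorname{Tr}\sqrt{\mathbb E[\rho(x)^2]/N}.
$$

The same bound holds for $\rho-\rho'$. Averaging (3) over the examples proves the theorem. $\square$

### 2.4 Sources with a Low-Rank Difference

**Upper bounds in Theorem 3.** Take $k=\lceil\sqrt S\rceil$. Then $\gamma\le\sqrt r$, $\beta\le3\sqrt r$ and $p_{k+1}\le1/k$. Since $\lambda_{k+1}\le n/k$, Lemma 5 with $m=n$ gives $\|R_\perp^{1/2}\Delta\|_1\le\gamma/\sqrt k$. The right side of (2) is therefore $\lesssim\sqrt r\,S^{-1/4}$.

For $M=1$ an elementary measurement does better. Output the sign of

$$
J=\frac1S\sum_{j=1}^Sy_j\,\mathrm{SWAP}_{j,\rm test}.
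$$

If the test register holds an eigenvector of $\Delta$ with eigenvalue $x_i$, then $J$ has mean $x_i$ and variance $(1-x_i^2)/S$. The gap is

$$
\sum_{i:\,x_i\ne0}|x_i|\Pr[\hat y\ne\operatorname{sign}x_i\mid i]\le\sum_{i:\,x_i\ne0}\mathbb E\big[|J-x_i|\mid i\big]\le\frac r{\sqrt S}.\qquad\square
$$

## 3. Limits on All Learning Strategies

In this section both lower bounds are obtained from one family of sources.

Fix integers $1\le s\le D$ and numbers $0<w\le1$ and $0<\eta\le1/2$. Put $p=w/(2s)$ and $q=w/(2D)$. For a $D\times s$ sign matrix $\theta$, let $U_\theta$ be $\theta/(2\sqrt D)$ with its singular values capped at 1. On $\mathbb C^s\oplus\mathbb C^D\oplus\mathbb C$, define

$$
\rho=pI\oplus qI\oplus(1-w),\qquad \Delta_\theta=\eta\sqrt{pq}\begin{pmatrix}0&U_\theta^T\\U_\theta&0\end{pmatrix}\oplus0 .
$$

The two classes are equiprobable, with states $\rho_\pm=\rho\pm\Delta_\theta$.

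**Proposition 6.** *Let $\eta\sqrt{Sw}\le D/50$. Assume either that $s=D$, or that $w=1$ and $M\ge D^2$. Then every learner has gap at least $\frac18\eta w\sqrt{s/D}$ for some $\theta$.*

The proof is in Appendix C.

**Lower bound in Theorem 1.** Take

$$
s=D=\lceil3(BS)^{1/3}\rceil,\qquad\eta=\tfrac12,\qquad w=\min\{1,B/(24D)\}.
$$

For $B\ge2$ we have $\operatorname{Tr}\sqrt\rho\le1+\sqrt{B/12}\le\sqrt B$. The condition on $\eta$ holds because $D^3\ge27BS$. The gap is at least $w/16\gtrsim\min\{1,(B^2/S)^{1/3}\}$. $\square$

**Lower bound in Theorem 3.** Take $w=1$ and

$$
s=\lfloor r/2\rfloor,\qquad D=\max\big\{s,\lfloor\sqrt{\min\{M,S\}}\rfloor\big\},\qquad\eta=\min\Big\{\frac12,\frac D{50\sqrt S}\Big\}.
$$

Then $\operatorname{rank}\Delta_\theta\le r$, and either $D=s$ or $M\ge D^2$. If $\eta<1/2$, the gap is at least $\sqrt{sD/S}/400$. If $\eta=1/2$, then $D\ge25\sqrt S$. This forces $D=s$, and the gap is at least $1/16$. $\square$

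## 4. Conclusions and Outlook

A fixed supply of labelled copies can classify a batch of any size in any dimension. Under an entropy constraint, the batch costs no more than a single test state, up to a constant. Under a rank constraint on $\Delta$, it costs an extra factor of order $\epsilon^{-2}$.

Some questions remain. Theorem 3 is not shown to be tight for $1\ll M\ll S$. Our learner holds the whole batch in quantum memory, and we do not know whether the same rates are possible when each label must be announced before the next state arrives. We have considered one copy of each test state, and we have not analysed gate complexity.

## Appendix A. Useful Mathematical Results

### A.1 Young Diagrams

The *type* of a collection of registers under a unitary group is the diagram labelling the isotypic component. Suppose that $\mathcal Q_\lambda$ occurs in $\mathcal Q_\mu\otimes\mathcal Q_\nu$, or that $\mathcal Q^s_\mu\otimes\mathcal Q^D_\nu$ occurs in the restriction of $\mathcal Q_\lambda^{s+D}$. In both cases the Littlewood–Richardson coefficient $c^\lambda_{\mu\nu}$ is nonzero, and therefore [15]

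$$
\mu_i\le\lambda_i,\qquad\lambda_{i+j-1}\le\mu_i+\nu_j,\qquad\lambda\text{ is dominated by }\mu+\nu . \tag{A1}
$$

O'Donnell and Wright [16, Theorem 1.4] prove that the type of $\rho^{\otimes m}$ satisfies $\mathbb E\lambda_1\le mp_1+2\sqrt m$.

Consider an invariant subspace on which $\rho$ has largest eigenvalue $p$ and trace $T$. Let $\nu$ be the type of $\rho^{\otimes m}$ under the unitary group of that subspace. Conditioning on the number of registers in the subspace, and using Jensen's inequality, gives

$$
\mathbb E\nu_1\le mp+2\sqrt{mT}. \tag{A2}
$$

Take the span of the eigenvectors $j,\dots,d$. The complementary diagram $\mu$ has $\mu_j=0$, so $\lambda_j\le\nu_1$ by (A1). Thus

$$
\mathbb E\lambda_j\le mp_j+2\Big(m\sum_{i\ge j}p_i\Big)^{1/2}. \tag{A3}
$$

### A.2 Heterodyne and Wishart Measurements

We view a symmetric state of $m$ registers $\mathcal K$ as an $m$-particle state in the Fock space $\mathcal F(\mathcal K)=\bigoplus_m\mathrm{Sym}^m\mathcal K$.

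*Heterodyne detection* of modes $a_e$ is the joint measurement of the commuting normal operators $A_e=a_e+b_e^\dagger$, where the $b_e$ are auxiliary modes in the vacuum. It is covariant under unitaries of $\mathcal K$. An empty mode gives a standard complex Gaussian. A mode with $h$ particles gives a uniform phase and a squared modulus with law $\mathrm{Gamma}(h+1)$. For an operator $O$ on $\mathcal K$, the commutation relations give

$$
\mathbb E\langle A,OA\rangle=\Big\langle\sum_jO_j\Big\rangle+\operatorname{Tr}O, \tag{A4}
$$

where $O_j$ acts on particle $j$.

For $\mathcal K=\mathbb C^a\otimes\mathbb C^b$, the outcome $A$ is an $a\times b$ matrix. Howe duality [17] states that

$$
\mathcal F(\mathbb C^a\otimes\mathbb C^b)=\bigoplus_\mu\mathcal Q^a_\mu\otimes\mathcal Q^b_\mu, \tag{A5}
$$

where $\mu$ runs over diagrams with at most $\min\{a,b\}$ rows. We use two consequences.

**(H1)** The POVM of $A^\dagger A$ commutes with $U(a)$. For bounded particle number, its elements are therefore linear combinations of the operators representing $g\in U(b)$. So the expectations of these operators determine the law of $A^\dagger A$.

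**(H2)** For $a=b=k$, the POVM of $W=AA^\dagger$ has the form $\bigoplus_\mu\Omega_\mu(dW)\otimes I$. We define the *Wishart measurement* on $(\mathbb C^k)^{\otimes m}$ as $\bigoplus_{|\mu|=m}\Omega_\mu(dW)\otimes I_{\mathcal M_\mu}$. It reproduces the measurement of $AA^\dagger$ on any symmetric extension with $k$-dimensional references. By (A4), the mean of $\operatorname{Tr}[ZW]$ is given by the operator $\sum_jZ_j+k\operatorname{Tr}Z$.

Finally, a $k\times k$ matrix $G$ of independent standard complex Gaussians satisfies $\mathbb E\|G\|\le2\sqrt{2k}$. This follows by applying the bound $2\sqrt k$ for real Gaussian matrices [18, Theorem 7.3.1] to its real and imaginary parts.

## Appendix B. Derivation of the Upper Bounds

We identify vectors of $\mathbb C^d\otimes\mathbb C^d$ with matrices. A register together with its purifying reference is called a *pair*. The Kraus operators of the reset commute with permutations, so pairs that start in the symmetric subspace remain there.

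### B.1 Proof of Lemma 5

Given $\lambda$, the output has weight $\lambda$, so exactly $\lambda_i$ registers are in $|i\rangle$. The $m$ registers have equal marginals, which gives the first inequality.

For the second, purify each of the $m$ registers by the vector $\sigma^{1/2}$. For a unit vector $v$, the number $\|R_\perp^{1/2}\sigma^{1/2}v\|^2$ is the probability that a given output pair passes the projector $(I-P)\otimes|\bar v\rangle\langle\bar v|$. It suffices to show that at most $\lambda_{k+1}$ pairs pass.

Let $U(d-k)$ act on the range of $I-P$. The highest-weight vector of $\mathcal Q_\lambda^d$ is also a highest-weight vector for this subgroup, so the full output has type $(\lambda_{k+1},\lambda_{k+2},\dots)$. By (A1), the type $\mu$ of the $m$ registers satisfies $\mu_1\le\lambda_{k+1}$.

Now decompose the modes $\mathbb C^{d-k}\otimes\mathbb C^d$ by (A5). The number of passing pairs is the Lie algebra action of $|\bar v\rangle\langle\bar v|$ on $\mathcal Q^d_\mu$. Its eigenvalues are entries of weights of $\mathcal Q_\mu^d$, so they are at most $\mu_1$. $\square$

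### B.2 Comparison with an Informed Learner

For the rest of this appendix, rotate the inputs so that $\rho=\operatorname{diag}(p_1,p_2,\dots)$. Purify each training register, and test register $t$, by the vector $\rho^{1/2}$. Measuring $\{(I\pm K^T)/2\}$ on a reference leaves the register in the subnormalized state $(\rho\pm\Delta)/2$. We may therefore regard the labels as produced by this measurement.

After the reset, the $S+1$ pairs lie in the symmetric subspace, and their references are still in the state $\rho^{\otimes(S+1)}$. For a random $Z\in\mathcal Z$ obtained by measuring one block, let $\operatorname{bias}(Z)=\mathbb E[y_t\hat y_t]$, where $\hat y_t$ is the outcome of $\{(I\pm Z)/2\}$. The error probability is $(1-\operatorname{bias}(Z))/2$.

**Lemma B.1.** *Let $Z'\in\mathcal Z$ be obtained by any measurement of the pairs in block 2, including their references. Then*

$$
\operatorname{bias}(\hat Z)\ge\operatorname{bias}(Z')-2/\sqrt S-16\beta\sqrt{k/S}.
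$$

*Proof.* Let $N_b$ be the size of block $b$. Let $H_b$ be the matrix $W_+-W_-$ obtained by applying step 3 of the learner to that block.

Suppose $Z$ is obtained from the other block. By (H2), in which the terms $k\operatorname{Tr}Z$ cancel, and by exchangeability,

$$
\mathbb E\operatorname{Tr}[ZH_b]=\mathbb E[N_b\,y_t\hat y_t].
$$

Since $\mathbb E|N_b-S/2|\le\sqrt S/2$, the quantity $\frac2S\mathbb E\operatorname{Tr}[ZH_b]$ is within $S^{-1/2}$ of $\operatorname{bias}(Z)$. Apply this to $(\hat Z,H_2)$ and to $(Z',H_1)$. The law of $H_1$ is the same in these two experiments, and $\hat Z$ maximizes $\operatorname{Tr}[ZH_1]$. Therefore

$$
\operatorname{bias}(\hat Z)\ge\operatorname{bias}(Z')-\frac2{\sqrt S}-\frac2S\,\mathbb E\max_{Z\in\mathcal Z}\operatorname{Tr}[Z(H_1-H_2)]. \tag{B1}
$$

To bound the last term, measure the labels and $\{P,I-P\}$ on all training registers before tossing the coins. Given the outcomes, the state of the retained registers is invariant under permutations within each label class. Its square root, read as a vector, is a purification in a product of two spaces $\mathrm{Sym}^{m_y}(\mathbb C^k\otimes\mathbb C^k)$, where $m_y$ counts the retained registers with label $y$.

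Splitting the particles by fair coins is the same as mixing them with the vacuum on a balanced beam splitter and counting the particles in each arm. The count commutes with the measurement of $AA^\dagger$, so it can be omitted. By (H2) and covariance, the Wishart outcomes of the two blocks are jointly distributed as

$$
\tfrac12(A_y\pm G_y)(A_y\pm G_y)^\dagger .
$$

Here $A_y$ is the heterodyne outcome before splitting, and the $G_y$ are standard Gaussian matrices independent of $A_\pm$. Hence

$$
H_1-H_2=\sum_yy\,(A_yG_y^\dagger+G_yA_y^\dagger).
$$

For $Z\in\mathcal Z$ we have $|\operatorname{Tr}[ZA_yG_y^\dagger]|\le\|G_y\|\min\{\|A_y\|_1,\sqrt r\|A_y\|_2\}$. By (A4), the rows satisfy

$$
\sum_y\mathbb E\|\langle i|A_y\|^2=S\operatorname{Tr}[R_i\rho]+2k .
$$

The trace norm is at most the sum of the row norms. Cauchy–Schwarz then gives

$$
\sum_y\mathbb E\min\{\|A_y\|_1,\sqrt r\|A_y\|_2\}\le\beta\sqrt{2S}.
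$$

The expected maximum in (B1) is thus at most $2\cdot2\sqrt{2k}\cdot\beta\sqrt{2S}=8\beta\sqrt{kS}$. $\square$

### B.3 Recovering the Original Basis

We now show that someone who knows the source and holds the references of block 2 can approximately undo the reset. Write $C=R_\perp^{1/2}\rho^{1/2}$.

**Lemma B.2.** *If block 2 has $\ell-1$ pairs, some measurement of them yields $Z'\in\mathcal Z$ with*

$$
\|\Delta\|_1-\operatorname{bias}(Z')\le2\sqrt2\,\big(\delta\gamma+\|R_\perp^{1/2}\Delta\|_1\big),\qquad\delta=5\sqrt{k/\ell}+3\sqrt{p_{k+1}} .
$$

*Proof.* **Step 1: the measurement.** Let $\Psi\in\mathcal H$ purify the $\ell$ pairs formed by block 2 and the test pair. Here $\mathcal H$ consists of $\mathcal F(\mathbb C^d\otimes\mathbb C^d)$, an environment, and the auxiliary vacuum modes. Define $\Gamma:\mathbb C^d\to\mathbb C^d\otimes\mathcal H$ by

$$
\Gamma|j\rangle=\ell^{-1/2}\sum_i|i\rangle\otimes a_{ij}\Psi .
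$$

With the test pair separated from the others, the state is $\sum_j\Gamma|j\rangle\otimes|j\rangle$, where the last factor is the test reference. That reference is in the state $\rho$, so $\Gamma^\dagger\Gamma=\rho$. Hence $\Gamma=V\rho^{1/2}$ for a contraction $V$.

Heterodyne the modes $i,j\le k$ of block 2, obtaining a $k\times k$ matrix $A$. Let $u=u(A)$ be a $k\times k$ contraction, chosen in Step 2 and extended by zero. Set

$$
Z'=u^\dagger\operatorname{sign}(\Delta)u,
$$

with $\operatorname{sign}0=0$. Its rank is at most $\min\{k,\operatorname{rank}\Delta\}$, so $Z'\in\mathcal Z$.

Regard $u$ as a contraction on $\mathbb C^d\otimes\mathcal H$. Put $V_0v=v\otimes\Psi$ and $X=(uV-V_0)\rho^{1/2}$. Then

$$
\|\Delta\|_1-\operatorname{bias}(Z')=\operatorname{Tr}\big[\operatorname{sign}(\Delta)\,(V_0\Delta V_0^\dagger-uV\Delta V^\dagger u^\dagger)\big]\le2\|XK\rho^{1/2}\|_1 . \tag{B2}
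$$

**Step 2: the choice of $u$.** In this step $A$ has its law in the $\ell$-particle state $\Psi$. We construct $u(A)$ such that, for every unit vector $v=Pv$,

$$
\Big(\mathbb E\|(uA-\sqrt\ell\,\rho^{1/2})v\|^2\Big)^{1/2}\le\sqrt{k+4}+\sqrt{k+\ell\|Cv\|^2}. \tag{B3}
$$

Decompose the modes $i>k$, $j\le k$ by (A5). Every diagram $\mu$ that occurs has at most $k$ rows. Measure $\mu$, and replace the register $\mathcal Q_\mu^{d-k}$ by a fixed state of $\mathcal Q_\mu^k$. Together with the untouched modes $i,j\le k$, this gives a state on $\mathcal F(\mathbb C^{2k}\otimes\mathbb C^k)$. Denote its heterodyne outcome by $\binom A{A'}$. The law of $A$ is unchanged.

The replacement commutes with the action of $U(k)$ on the references. This has two consequences. First, (A4) gives

$$
\mathbb E\|A'v\|^2=k+\ell\|Cv\|^2 . \tag{B4}
$$

Second, with $\rho_k=P\rho P$ and $w=\operatorname{Tr}\rho_k$, the expectation of $g\in U(k)$ is still $(1-w+\operatorname{Tr}[g\rho_k])^\ell$.

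The same expectations are obtained by placing a $\mathrm{Binomial}(\ell,w)$ number of particles in the single mode

$$
e=w^{-1/2}\binom{\rho_k^{1/2}}0 .
$$

Up to a global phase, the heterodyne outcome of that state is $F=ze+G^\perp$. Here $z\ge0$, and $G^\perp$ is an independent standard Gaussian vector in the orthogonal complement of $e$. With $\xi=\ell w$, the Gamma law gives $\mathbb Ez^2=\xi+1$ and $\mathbb E(z^2-\xi)^2\le2\xi+2$. Therefore

$$
\mathbb E(z-\sqrt\xi)^2\le\min\{2\xi+1,\ 2+2/\xi\}\le4 .
$$

The upper $k\times k$ block of $F$ thus satisfies

$$
\mathbb E\|(F_{\rm top}-\sqrt\ell\,\rho_k^{1/2})v\|^2\le k+4 . \tag{B5}
$$

By (H1), the matrices $A^\dagger A+A'^\dagger A'$ and $F^\dagger F$ have the same law. Couple them so that they are equal. Then $F$ times the pseudoinverse of $\binom A{A'}$ is a partial isometry mapping $\binom A{A'}$ to $F$. Its upper blocks are contractions $u_1,u_2$ with

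$$
u_1A+u_2A'=F_{\rm top}.
$$

Equations (B4) and (B5) give (B3) with $u_1$ in place of $u$. By Jensen's inequality, (B3) also holds for the contraction $u(A)=\mathbb E[u_1\mid A]$.

**Step 3: the bound on $X$.** Substitute $a_{ij}=A_{ij}-b_{ij}^\dagger$, and recall that $u=uP$. For a unit vector $v=Pv$,

$$
\sqrt\ell\,Xv=(uA-\sqrt\ell\,\rho^{1/2})(v\otimes\Psi)-u\sum_{i,j\le k}v_j|i\rangle\otimes b_{ij}^\dagger\Psi .
$$

The norm of the first term is the left side of (B3). The vectors $b_{ij}^\dagger\Psi$ are orthonormal, so the second term has norm at most $\sqrt k$. Hence $\|Xv\|\le5\sqrt{k/\ell}+\|Cv\|$.

We also have $\|X(I-P)\|\le2\sqrt{p_{k+1}}$ and $\|C(I-P)\|\le\sqrt{p_{k+1}}$. Thus $\|Xv\|\le\delta\|v\|+\|Cv\|$ for every $v$, and so

$$
X^\dagger X\le2(\delta^2I+C^\dagger C).
$$

Put $Y=K\rho^{1/2}$. Monotonicity of $\operatorname{Tr}\sqrt{\cdot}$ gives

$$
\|XY\|_1\le\sqrt2\,\Big\|\binom{\delta Y}{CY}\Big\|_1\le\sqrt2\,\big(\delta\gamma+\|R_\perp^{1/2}\Delta\|_1\big).
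$$

Inserting this in (B2) proves the lemma. $\square$

**Proof of Proposition 4.** The size $\ell-1$ of block 2 is $\mathrm{Binomial}(S,1/2)$, so $\mathbb E[1/\ell]\le2/(S+1)$. Average Lemma B.2 over the coins and apply Lemma B.1. $\square$

## Appendix C. Derivation of the Lower Bounds

We prove Proposition 6. Give the learner the state $\tau_\theta=\rho_+^{\otimes S}\otimes\rho_-^{\otimes S}$, from which it can simulate $S$ labelled draws.

The average test state $\rho$ does not depend on $\theta$. Tracing out the other test registers and averaging over $t$ therefore gives a Hermitian contraction $F$, independent of $\theta$, such that

$$
b_\theta:=\frac1M\sum_t\mathbb E[y_t\hat y_t]=\operatorname{Tr}[F(\tau_\theta\otimes\Delta_\theta)].
$$

Let $i$ index the basis of $\mathbb C^s$ and $j$ the basis of $\mathbb C^D$. For $e=(i,j)$, define

$$
T_e=|i\rangle\langle j|+|j\rangle\langle i|,\qquad F_e=\operatorname{Tr}_{\rm test}[F(I\otimes T_e)],\qquad\Sigma=\Big\|\sum_eF_e^2\Big\| .
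$$

### C.1 The Constraint Imposed by Many Test States

**Lemma C.1.** *We always have $\Sigma\le4D$. If $w=1$ and $M\ge D^2$, then $\Sigma\le80s$.*

*Proof.* Let $F_{ij}$ denote the blocks of $F$ with respect to the test register. Then $F_e^2\le2(F_{ij}F_{ji}+F_{ji}F_{ij})$. Summing and using $F^2\le I$ gives $\Sigma\le2(s+D)\le4D$.

For the second claim, define an isometry $V$ on the training space. It appends $M$ pairs in the state $\rho^{1/2}$ and applies a dilation of the learner's measurement, recording $\hat y_1,\dots,\hat y_M$. Let $T_e^{(t)}$ act on reference $t$, and put $X_e=\sum_t\hat y_tT_e^{(t)}$. Since $\rho^{1/2}T_e\rho^{1/2}=\sqrt{pq}\,T_e$,

$$
F_e=\frac{V^\dagger X_eV}{M\sqrt{pq}},\qquad F_e^2\le\frac{V^\dagger X_e^2V}{M^2pq}. \tag{C1}
$$

Consider any subset of $m$ references, and let $L_{ij}$ be the sum of $|i\rangle\langle j|$ over it. The operator $\sum_{ij}(L_{ij}L_{ji}+L_{ji}L_{ij})$ is the quadratic Casimir operator of $U(s+D)$ minus those of $U(s)$ and $U(D)$.

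On $\mathcal Q_\lambda^a$ the Casimir operator equals $a|\lambda|+2c(\lambda)$, where

$$
c(\lambda)=\tfrac12\sum_h\lambda_h(\lambda_h+1-2h)
$$

increases in dominance order. On a component $\mathcal Q_\mu^s\otimes\mathcal Q_\nu^D$ of $\mathcal Q_\lambda^{s+D}$, (A1) therefore bounds the difference by

$$
D|\mu|+s|\nu|+2\big[c(\mu+\nu)-c(\mu)-c(\nu)\big]=D|\mu|+s|\nu|+2\sum_h\mu_h\nu_h\le m(D+2\nu_1).
$$

Let $\hat\nu$ be the observable giving the first row of the $U(D)$-type of all $M$ references. It commutes with the $U(D)$-type of the subset, and $\nu_1\le\hat\nu$ by (A1). Consequently

$$
\sum_{ij}(L_{ij}+L_{ji})^2\le2m(D+2\hat\nu).
$$

For each recorded string $\hat y$, apply this to the two subsets $\{t:\hat y_t=\pm1\}$. This gives $\sum_eX_e^2\le4M(D+2\hat\nu)$.

The references are in the state $\rho^{\otimes M}$ whatever the training state is. So (A2) gives $V^\dagger\hat\nu V\le M/(2D)+\sqrt{2M}$. With $pq=1/(4sD)$, (C1) yields

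$$
\Sigma\le16s\Big(1+\frac{2\sqrt2D}{\sqrt M}+\frac{D^2}M\Big)\le80s .\qquad\square
$$

Under either hypothesis of Proposition 6 we therefore have $\Sigma\le80s$.

### C.2 Averaging over the Hypercube

Let $\theta$ be uniform, and put $U_\theta^0=\theta/(2\sqrt D)$. The singular values $\sigma_h$ of $\theta/\sqrt D$ satisfy

$$
\sum_h\sigma_h^2=s,\qquad\mathbb E\sum_h\sigma_h^4=s+s(s-1)/D\le2s .
$$

Hölder's inequality and the bound $(x-1)_+\le x^4/8$ give, respectively,

$$
\mathbb E\|U^0_\theta\|_1\ge\frac s{2\sqrt2},\qquad\mathbb E\|U_\theta-U^0_\theta\|_1\le\frac s{64}. \tag{C2}
$$

Let $\theta'$ be $\theta$ with the entry $e$ flipped. Capping singular values is the Euclidean projection onto the operator-norm unit ball, so $\|U_\theta-U_{\theta'}\|_2\le D^{-1/2}$. The states $\rho_\pm$ have the real purifications

$$
\begin{pmatrix}\sqrt p\,I&0\\ \pm\eta\sqrt q\,U_\theta&\sqrt q\,(I-\eta^2U_\theta U_\theta^T)^{1/2}\end{pmatrix}\oplus\sqrt{1-w}.
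$$

The square root is 1-Lipschitz in Frobenius norm on matrices with spectrum in $[3/4,1]$, and $2\eta^2\le\eta$. A flip therefore moves each purification by a squared distance of at most $2q\eta^2/D=w\eta^2/D^2$.

Squared distances are subadditive under tensor products of unit vectors with nonnegative overlaps. Hence $\tau_\theta$ has purifications $\psi_\theta$ with

$$
\|\psi_\theta-\psi_{\theta'}\|\le\kappa:=\eta\sqrt{2Sw}/D\le\sqrt2/50 .
$$

Pairing $\theta$ with $\theta'$, we obtain

$$
\mathbb E\big[\theta_e\operatorname{Tr}(\tau_\theta F_e)\big]\le\tfrac12\mathbb E\big|\operatorname{Tr}[(\tau_\theta-\tau_{\theta'})F_e]\big|\le\kappa\,\mathbb E\|F_e\psi_\theta\| .
$$

By Cauchy–Schwarz, the sum over the $sD$ entries is at most $\kappa\sqrt{sD\Sigma}$.

Finally, replacing $U_\theta$ by $U_\theta^0$ changes each of $\|\Delta_\theta\|_1$ and $b_\theta$ by at most $2\eta\sqrt{pq}\,\|U_\theta-U_\theta^0\|_1$. Using (C2) and $\Sigma\le80s$,

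$$
\frac{\mathbb E\big[\|\Delta_\theta\|_1-b_\theta\big]}{\eta\sqrt{pq}}\ge\frac s{\sqrt2}-\frac s{16}-\frac\kappa2\sqrt{s\Sigma}\ge\frac s2 .
$$

The gap equals $(\|\Delta_\theta\|_1-b_\theta)/2$. Its average over $\theta$ is thus at least $\eta s\sqrt{pq}/4=\frac18\eta w\sqrt{s/D}$, which proves Proposition 6. $\square$
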